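# Planning with Collectible Rewards in Stochastic MDPs: No Constant Guarantee Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes in which each of $n$ states holds a reward that can be collected once. With deterministic dynamics, planning is a traveling salesman problem, and a planner who knows the model can come within a constant factor of the optimum. We prove that this fails when the dynamics are stochastic. It is NP-hard to approximate the optimal discounted return within any constant, and the same holds for the expected length of the shortest tour through all the rewards. Unless NP has quasi-polynomial algorithms, the two problems cannot be approximated within $(\log\log n)^c$ and $(\log n)^c$ respectively, for some $c>0$. We complement these results with a memoryless policy over $n+1$ options that has polylogarithmic guarantees in every MDP.

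## 1 Introduction

An agent with many goals usually plans at two levels. It learns an option for reaching each goal, and then decides in which order to use the options (Sutton et al., 1999). When each goal pays only once, the second decision is difficult, since the set of remaining goals is part of the state. In a deterministic environment it is a routing problem, the Reward Discounted Traveling Salesman Problem (RD-TSP). Blum et al. (2007) introduced the RD-TSP as a deterministic stand-in for planning in a Markov decision process (MDP), and gave a constant-factor approximation for it.

Zahavy et al. (2020) asked how much is lost by a *local* policy, which sees only the values of the options at the current state. They showed that the loss is polynomial in the number of rewards $n$. In their setting the obstacle is therefore a lack of information, and a planner with the full model does well. They tested their policies under stochastic dynamics too, and left the theory of that case to future work.

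Reinforcement learning is mostly concerned with stochastic environments, so the basic question is whether a planner with the full model still does well there. Recent results make this plausible. The TSP has a constant-factor approximation even in directed graphs (Svensson et al., 2020). So do orienteering and the minimum-excess problem on which the RD-TSP algorithm rests (Zhao and Xiao, 2026). Moreover, the known hardness of submodular rewards does not apply. It relies on many states sharing one reward, whereas here each reward sits at a single state.

**Our results:** We answer the question negatively. The results hold against all policies, local or not.

- **Discounted return (Theorem 2).** For every constant $\varepsilon>0$, it is NP-hard to distinguish MDPs with optimal value at least $n/2$ from MDPs with optimal value at most $\varepsilon n$. If NP has no quasi-polynomial algorithms, a factor of $(\log\log n)^c$ is impossible.
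- **Tours (Theorem 1).** It is NP-hard to approximate within any constant the expected time needed to collect all the rewards and return. Under the stronger assumption, a factor of $(\log n)^c$ is impossible.

As a complement, Theorem 3 gives polynomial-time guarantees of $O(\log^2 n)$ and $O(\log^3 n)$ for the two problems. Under the stronger assumption, the best ratio for tours is thus $(\log n)^{\Theta(1)}$.

The hard instances are mazes of nested rooms. The agent leaves a room only by chance, and it has to divide its time evenly among the sub-rooms. It can aim at a neglected sub-room, but most attempts miss and disturb the other sub-rooms. If a given formula is satisfiable, the misses can be steered into a few sub-rooms, which are evened out last. Otherwise every correction creates a new imbalance, and the imbalances add up over the levels of the maze.

## 2 Problem formulation

**Definition 1 (Collectible reward MDP).** A collectible reward MDP is a finite MDP with explicitly given rational transition probabilities, a start state $s_0$, and $n\ge2$ other distinct states $s_1,\dots,s_n$. State $s_i$ pays a unit reward at the time $\tau_i$ of its first visit.

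This is the model of Zahavy et al. (2020) without the requirement of deterministic dynamics. Policies may be randomized and may depend on the entire history.

**Definition 2 (OPT and TOUR).** For a discount factor $\gamma<1$, let
$$\mathrm{OPT}=\sup_\pi\ \mathbb E_\pi\sum_{i=1}^n\gamma^{\tau_i}.$$
Let TOUR be the infimum, over policies, of the expected time needed to visit all of $s_1,\dots,s_n$ and return to $s_0$.

An $\alpha$-approximation outputs a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$, or in $[\mathrm{TOUR},\alpha\,\mathrm{TOUR}]$. We write QP for deterministic quasi-polynomial time.

Our reductions start from the following form of the PCP theorem with parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Fact 1 (Label Cover).** Given a 3-CNF formula $\varphi$ of size $m$ and $\varepsilon\in(0,1/2)$, one can construct in time $m^{O(\log(1/\varepsilon))}$ a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$ of size $\varepsilon^{-O(1)}$, and maps $\pi_e:\Sigma_U\to\Sigma_V$ for $e\in E$, with the following property. Say that a labeling $\lambda$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. If $\varphi$ is satisfiable, some labeling satisfies all the edges. Otherwise, every labeling satisfies at most an $\varepsilon$ fraction of them.

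## 3 Steering a random choice

We first build a random choice that the agent can concentrate on a small set only if $\varphi$ is satisfiable. Throughout Sections 3–6, $R$ is an even integer larger than a sufficiently large absolute constant.

Let $M=R^{19}$ and apply Fact 1 with $\varepsilon=1/(16M)$. Let $Y$ be the set of triples $(v,h,r)$, where $v\in V$, $h:\Sigma_V\to[M]$ is any function, and $r\in[M]$. Its size $g=|Y|$ is even, and
$$g\ge R^{19},\qquad \log g\le R^{O(1)}\log m .$$

For $u\in U$ and $a\in\Sigma_U$, let $q_{u,a}$ be the law of $(v,h,h(\pi_e(a)))$, where $e=(u,v)$ is a uniform edge at $u$ and $h$ is a uniform function. For $\lambda:U\to\Sigma_U$, let $q_\lambda$ be the average of $q_{u,\lambda(u)}$ over $u$.

**Lemma 1 (Steering).** If $\varphi$ is satisfiable, some $q_\lambda$ is uniform on a set $S\subset Y$ of size $g/M$. Otherwise, $q_\lambda(A)\ge3/8$ for every $\lambda$ and every $A\subset Y$ of size $g/2$.

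*Proof.* By biregularity, $v$ is uniform under $q_\lambda$. If $\lambda$ satisfies all the edges, then $q_\lambda$ is uniform on the triples $(v,h,h(\lambda(v)))$.

Now let $\varphi$ be unsatisfiable. We use the calculation behind the leftover hash lemma (Impagliazzo et al., 1989). Let $p_v$ be the law of $\pi_e(\lambda(u))$ given $v$. Giving each $v$ its most likely label shows that
$$\mathbb E_v\sum_a p_v(a)^2\le\mathbb E_v\max_a p_v(a)\le\varepsilon .$$
For fixed $v$ and $r$, the variable $p_v(h^{-1}(r))$ has mean $1/M$ and variance at most $\sum_a p_v(a)^2/M$. Hence
$$\mathbb E_{v,h}\sum_r\left|p_v(h^{-1}(r))-\tfrac1M\right|\le\sqrt{M\varepsilon}=\tfrac14 .$$
So $q_\lambda$ is within total variation distance $1/8$ of the uniform distribution. ∎

## 4 A maze of leaky rooms

Set
$$w=g^{100},\qquad b=gw,\qquad N=R^{33}.$$
The maze $G$ is built on a complete $b$-ary tree of depth $N$, whose nodes we call *rooms*. The leaves are *bottom* rooms and the other nodes are *inner* rooms. The children of an inner room are divided into $g$ *groups* of size $w$, indexed by $Y$.

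Every room has a *hub* state and a *gate* state. The start state is the hub of the root. At the hub of an inner room the agent has three kinds of actions.

- **Drop$(y)$**, for a group $y$, moves to the hub of a uniform child in group $y$.
- **Aim$(c)$**, for a child $c$, moves to the hub of $c$ with probability $1/R$. Otherwise it moves to an auxiliary state of the room, whose only action leads to the hub of a uniform child.
- **Steer$(c)$** also moves to the hub of $c$ with probability $1/R$. Otherwise it moves to an auxiliary state of the room indexed by a uniform $u\in U$. There the agent chooses $a\in\Sigma_U$, and moves to the hub of a uniform child in a group $y\sim q_{u,a}$.

A bottom room contains $Nb$ reward states. Its hub has a deterministic action leading to each of them, and each of them leads to the room's gate. The maze therefore has $n_0=Nb^{N+1}$ rewards.

From the gate of a room, the agent moves to the gate of the parent with probability $1/b$, and otherwise returns to the room's own hub. The gate of the root always leads to the root's hub.

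**Balls and loads.** A *ball* of a room is a passage from its hub to its gate. A ball of an inner room contains exactly one visit to a child, and we say that it *lands* on that child. Calls to Aim and Steer are *attempts*. An attempt is a *hit* if its probability-$1/R$ outcome occurs, and a *miss* otherwise. Drops and misses are *blind* balls.

The *load* of a room is the number of its balls so far, divided by $b$. The *size* of a ball is the load that it adds to the child on which it lands. We will use three properties, which hold under every policy.

1. Given the past and the child on which a ball lands, its size is $1/b$ times a geometric variable on $\{1,2,\dots\}$ with mean $b$. Sizes thus have mean $1$ and exponential tails, uniformly in $b$.
2. Given the past and the group of a blind ball, the child is uniform in that group.
3. The number of depth-$j$ balls within a root ball is geometric with mean $b^j$, independently for different root balls. Each ball uses at most three steps in its own room, counting the step out of the gate. So a root ball lasts at most $6b^N$ steps in expectation.

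**Proposition 1 (Gap in the maze).** There is an absolute constant $C$ such that the following holds with $K=\lfloor R/(6C)\rfloor$ and $\eta=2^{-R^{34}}$.

(a) If $\varphi$ is satisfiable, some policy collects all the rewards within $14Nb$ root balls, with probability at least $1/2$.

(b) Otherwise, under every policy, at least $\eta n_0$ rewards remain after $KNb$ root balls, with probability at least $3/4$.

We call a probability *negligible* if it is $\exp(-\Omega(\sqrt w))$. A union of $\exp(O(w^{0.1}))$ negligible events is negligible. Since $w\ge R^{1900}$, this permits union bounds over all rooms, all subsets of $Y$, and polynomially many (in $w$) times.

We repeatedly use the following consequence of Bernstein's inequality.

**Fact 2.** Let $Z_1,\dots,Z_t$ be independent, with $t\le w^{1.1}$ and $\mathbb E\exp(|Z_i|/w^{0.1})\le2$. Then $|\sum_i(Z_i-\mathbb EZ_i)|\le w/R$, except with negligible probability.

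By Azuma's inequality, the same conclusion holds for martingale differences bounded by $1$.

### 4.1 Filling a room when the formula is satisfiable

**Lemma 2 (Small overhead).** Let $\varphi$ be satisfiable and let $T\in[N,14N]$ be an integer. There is a rule for an inner room, depending only on the outcomes and sizes of that room's balls, with the following guarantee. Except with negligible probability, every child has load at least $T$ by the time the room has load $T+13$.

*Proof.* Take $\lambda$ and $S$ from Lemma 1. The rule has three stages. Stage $i$ serves the groups in $Y_i$, with a base load $B_i$ and a margin $\mu_i$.

| Stage $i$ | $Y_i$ | $B_i$ | $\mu_i$ | Attempts used |
|---|---|---|---|---|
| 1 | $Y$ | $B_1(y)$ | $R^{18}$ | Aim |
| 2 | $Y$ | $R^{20}$ | $R^{11}$ | Steer, answering with $\lambda$ |
| 3 | $S$ | $R^{32}$ | $R^{17}$ | Steer, answering with $\lambda$ |

We choose $B_1(y)$ so that $\sum_{i:\,y\in Y_i}(B_i+\mu_i)=T$ for every group $y$. Then $0\le B_1(y)\le R^{34}$, and so $B_i\le(\mu_i/R)^2$ in all three stages.

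> **Algorithm 1: Filling a room**
>
> Draw independent quotas $P_{i,y}\sim\mathrm{Poisson}(B_iw)$ for all $i$ and $y\in Y_i$.
>
> For $i=1,2,3$:
> 1. Use Drop, crediting the balls to stage $i$, until every $y\in Y_i$ has exactly $P_{i,y}$ blind balls credited to stage $i$. Fail if a quota is already exceeded.
> 2. For each child $c$ in a group of $Y_i$, make attempts at $c$ until the balls on $c$ credited to stage $i$ have total size at least $B_i+\mu_i$. Credit hits to stage $i$ and misses to stage $i+1$. Misses in stage 3 receive no credit.

If the rule finishes, every child has load at least $T$. It remains to exclude failure and to count the balls.

We sample the randomness in advance, as independent lists. For each $(i,y)$ there is a list of (child, size) pairs for the blind balls credited to stage $i$. For each $(i,c)$ there is a list of sizes for the hits. For each $i$ there is a list of outcomes of attempts, each being either a hit or the group of a miss.

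**Step 1: Hits.** Fix a stage and a group, and omit their indices. Let $X_c$ be the total size of those among the first $P$ listed blind balls that land on $c$. By Poisson splitting, the $X_c$ are independent compound Poisson variables with mean $B$. For $\theta=R/\mu$,
$$\mathbb E\,e^{\theta(X_c-B)}=e^{O(B\theta^2)}=O(1).$$
It follows that $\mathbb E(X_c-B-\mu)_+=O(e^{-R}/\theta)\le1$. The deficit $D_c=(B+\mu-X_c)_+$ therefore has mean at most $\mu+1$.

Given $D_c>0$, the number $H_c$ of hits needed for $c$ is distributed as $1+\mathrm{Bin}(bD_c-1,1/b)$, because each ball of $c$ ends the current visit with probability $1/b$. Hence $\mathbb EH_c\le\mu+2$. The $H_c$ are independent and are stochastically dominated by $1+\mathrm{Bin}(bT,1/b)$. By Fact 2, except with negligible probability, every stage and group satisfies
$$\sum_cH_c\le(\mu_i+3)w,\qquad |P_{i,y}-B_iw|\le w. \tag{1}$$

**Step 2: Misses.** By (1) and Fact 2, stage $i$ needs at most $2R\mu_iw|Y_i|$ attempts. We apply Fact 2 once more to count the misses in each group.

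- In stage 1 the misses are uniform over $Y$. Each group receives at most $(2R^{19}+1)w\le(B_2-1)w$ of them.
- In stage 2 the misses are uniform over $S$. Each group of $S$ receives at most $(2R^{12}M+1)w=(2R^{31}+1)w\le(B_3-1)w$ of them.
- In stage 3 there are at most $2R^{18}b/M\le b$ misses in total.

By (1), no quota is exceeded. The total number of balls is at most
$$\sum_y\sum_{i:\,y\in Y_i}(B_i+\mu_i+4)w+b\le(T+13)b. \qquad\blacksquare$$

*Proof of Proposition 1(a).* In each bottom room, collect the rewards in a fixed order. The room is finished at load $N$. In a room $j\ge1$ levels above the bottom, use Lemma 2 with $T=N+13(j-1)$. A room's rule is paused while the agent is elsewhere, and the agent acts arbitrarily in that room once the rule has ended.

Except with negligible probability, the guarantee of Lemma 2 holds in all rooms. By induction on $j$, all the rewards below a room $j$ levels above the bottom are then collected by the time its load is $N+13j$. At the root this load is $14N$. ∎

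### 4.2 Imbalance when the formula is unsatisfiable

**Lemma 3 (Large overhead).** Let $\varphi$ be unsatisfiable, and fix a policy and an inner room. Except with negligible probability, the following holds at every moment when no ball of the room is in progress and its load $\ell$ is at most $R^{34}$. At least $R^{-34}b$ children have load at most $\max\{\ell-K,\,N/2\}$.

*Proof.* Let $Q=CK^2$, where the integer $C$ is chosen in Step 1. A *window* of a group is a run of $Qw$ consecutive blind balls of that group. For a child $c$ of the group, let $z_c$ be its load just before the window. Let $X_c$ be the total size of the window's blind balls that land on $c$.

**Step 1: Typical events.** Except with negligible probability, the first $R^{34}b$ balls of the room satisfy the following.

- **(E1)** For every $t$, the total size of the first $t$ balls is within $w$ of $t$. The same is true of the first $t$ blind balls of each group.
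- **(E2)** In any $t$ consecutive attempts, the hits have total size at most $(t+w)/R$. For every set $A$ of $g/2$ groups, at least $t/4-w$ of these attempts are misses that land outside $A$.
- **(E3)** For every window and every multiple $\ell$ of $1/b$ in $[0,R^{34}]$, at least $w/2$ children of the group have $|z_c+X_c-\ell|>20K$.

To prove this, extend each sequence of balls under consideration by fresh draws if it ends early. Then (E1) and the first part of (E2) follow from Fact 2.

For the second part of (E2), condition on the history before an attempt. The policy's answers to the possible values of $u$ form a random labeling. So the group of a miss is either uniform or drawn from a mixture of the $q_\lambda$. By Lemma 1, the attempt is a miss outside $A$ with conditional probability at least $(1-1/R)\cdot3/8\ge1/4$. Azuma's inequality applies.

For (E3), condition on the history until the group of the window's first ball is determined. This fixes the $z_c$, and the window's $Qw$ (child, size) pairs are still independent and identically distributed. Each $X_c$ is a sum of $Qw$ independent terms, each with variance at least $1/(2w)$ and third absolute central moment $O(1/w)$. By the Berry–Esseen theorem,
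$$\Pr\big[\,|z_c+X_c-\ell|\le20K\,\big]=O\!\left(\frac{K+1}{\sqrt Q}\right)=O(C^{-1/2}).$$
We fix $C$ so that this is at most $1/4$. The expected number of children counted in (E3) is then at least $3w/4$. Changing one pair changes this number by at most $2$. By McDiarmid's inequality, it is below $w/2$ with probability at most $e^{-w/(32Q)}$. This is negligible, since $Q\le R^2$.

The rest of the proof is deterministic. Assume (E1)–(E3) and fix a moment as in the lemma. Let $\ell_c$ be the load of child $c$. By (E1),
$$\Big|\sum_c(\ell_c-\ell)\Big|\le w. \tag{2}$$

**Step 2: Few blind balls.** If $\ell\le N/8$, then (2) and Markov's inequality show that at least half of the children have load at most $N/2$. So let $\ell>N/8$.

Suppose that some $g/2$ groups have each received fewer than $Qw$ blind balls. By (E1) and (E2), the average load of their children is at most
$$Q+1+\frac{2(\ell+1)}R\le\frac\ell4 .$$
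Then at least $b/4$ children have load at most $\ell/2\le\ell-K$, as required.

**Step 3: The last windows.** In the remaining case, more than $g/2$ groups have a *last window*, formed by their latest $Qw$ blind balls. Let $A$ consist of the $g/2$ groups whose last windows start latest. Let $t_0$ be the earliest start among these $g/2$ windows.

From $t_0$ on, each group outside $A$ receives at most $Qw$ blind balls. So at most $Qb/2$ misses land outside $A$. By (E2), there are at most $2Qb+4w$ attempts from $t_0$ on, and their hits have total size at most
$$\frac{2Qb+5w}R\le\frac{3CK^2b}R\le\frac{Kb}2 .$$

For a child $c$ in a group of $A$, the load $\ell_c$ equals $z_c+X_c$ for the group's last window, plus the sizes of some hits made from $t_0$ on. By (E3), at least $b/4$ of these children have $|z_c+X_c-\ell|>20K$. Therefore
$$\sum_c|\ell_c-\ell|\ge5Kb-\frac{Kb}2 .$$
Together with (2), this gives $\sum_c(\ell-\ell_c)_+\ge2Kb$. Terms smaller than $K$ contribute at most $Kb$ to this sum, and each term is at most $R^{34}$. Hence at least $R^{-34}b$ children have $\ell_c\le\ell-K$. ∎

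*Proof of Proposition 1(b).* Except with negligible probability, the conclusion of Lemma 3 holds in all inner rooms. After $KNb$ root balls, no ball is in progress and the root has load $KN\le R^{34}$. By induction on $j$, at least an $R^{-34j}$ fraction of the rooms at depth $j$ have load at most $\max\{K(N-j),N/2\}$.

A bottom room with load at most $N/2$ still holds at least half of its rewards. So the fraction of rewards that remain is at least $R^{-34N}/2\ge\eta$. ∎

## 5 Impossibility Results for Tours

**Theorem 1 (Impossibility for Tours).** It is NP-hard to approximate TOUR within any constant factor. There is $c>0$ such that no polynomial-time algorithm approximates TOUR within $(\log n)^c$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

*Proof.* Suppose that $\varphi$ is satisfiable. Restart the policy of Proposition 1(a) after every $14Nb$ root balls, until all the rewards are collected. This uses at most $28Nb$ root balls in expectation and ends at $s_0$. By Property 3,
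$$\mathrm{TOUR}\le28Nb\cdot6b^N=168\,n_0 .$$

Suppose that $\varphi$ is unsatisfiable. Fix a policy, and continue it arbitrarily after its tour ends. With probability at least $3/4$, the tour is unfinished after $KNb$ root balls. The number of bottom balls within these root balls is a sum of $KNb$ independent geometric variables with mean $b^N$. By Chebyshev's inequality, it is at least $Kn_0/2$ with probability at least $3/4$. Thus $\mathrm{TOUR}\ge Kn_0/4$.

The gap is $K/672=\Omega(R)$, and the maze can be written down in time $\exp(R^{O(1)}\log m)$. A constant $R$ gives a polynomial reduction with an arbitrarily large gap. Taking $R=\Theta(\log m)$ gives a quasi-polynomial reduction with $\log n_0\le R^{O(1)}$, which proves the second claim. ∎

## 6 Impossibility Results for Discounted Rewards

Proposition 1 forces the agent to miss only a tiny fraction $\eta$ of the rewards, which hardly affects its return. We now nest the maze so that this loss is suffered many times.

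**Theorem 2 (Impossibility for Discounted Rewards).** For every constant $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge n/2$ from $\mathrm{OPT}\le\varepsilon n$, even with $\gamma=1-1/(1400n)$. There is $c>0$ such that no polynomial-time algorithm approximates OPT within $(\log\log n)^c$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

*Proof.* Let $G_0$ be a single reward state. To form $G_j$, take a copy of $G$, called a *level-$j$ maze*, and turn its reward states into *ports*, which pay nothing. Give each port an additional action leading to the start state of a private copy of $G_{j-1}$. Give that start state an additional action leading back to the port. Thus $G_j$ has $n_0^j$ rewards.

Let $k=K/\eta$ and $n=n_0^k$. We assign the *price* $n_0^j/(Nb)$ to each root ball of a level-$j$ maze. The final MDP is $G_k$ with one change. An action that starts a root ball of price $p$ instead sends the agent to an absorbing sink with probability $p/(112kn)$.

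**Step 1: Satisfiable formulas.** First ignore the sink. In every maze, use the tour from the proof of Theorem 1. On the first visit to a port, enter its copy, collect all the rewards there recursively, and come back.

A level-$j$ maze has expected price at most $28n_0^j$, and there are $n_0^{k-j}$ such mazes. The total expected price is thus at most $28kn$. When the sink is present, it is therefore reached with probability at most $1/4$.

There are at most $2n/n_0$ mazes. Each takes at most $170n_0$ steps in expectation, including the steps into and out of the copies at its ports. So the duration $\tau$ of the run without the sink satisfies $\mathbb E\tau\le340n$, and
$$\mathbb E[1-\gamma^\tau]\le(1-\gamma)\,\mathbb E\tau\le\tfrac14 .$$
Hence $\mathrm{OPT}\ge n(1-\frac14-\frac14)=n/2$.

**Step 2: A recursion for unsatisfiable formulas.** Let $\rho=2/(kK)$. Consider $G_j$ without the sink and without discounting, and allow policies to stop at any time. Define
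$$W_j=n_0^{-j}\,\sup_\pi\ \mathbb E_\pi\big[\text{rewards collected}-\rho\cdot\text{total price}\big].$$
Then $W_0=1$ and $W_j\ge0$. We claim that $W_k\le2/K$.

Fix a policy in $G_j$ with finite expected price. Let $f$ be the fraction of the ports of the level-$j$ maze that it never visits. Let $x$ be the number of root balls that it starts in this maze, divided by $Nb$.

Condition on the history until the first visit to a given port. The copy of $G_{j-1}$ at this port is entered and left only through its start state, and everything outside it can be simulated with private randomness. So all the agent's visits to the copy, concatenated, form one randomized policy for $G_{j-1}$. The expected net gain in the copy is therefore at most $n_0^{j-1}W_{j-1}$. Summing over the ports, the expected net gain in $G_j$, divided by $n_0^j$, is at most
$$W_{j-1}-\mathbb E\,[\,W_{j-1}f+\rho x\,].$$

In the same way, the moves within the level-$j$ maze form a randomized policy for $G$, which may stop. Continue it arbitrarily and apply Proposition 1(b). With probability at least $3/4$, either $x>K$ or $f\ge\eta$. Consequently,
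$$W_j\le W_{j-1}-\tfrac12\min\{\eta W_{j-1},\,\rho K\}.$$
The sequence $W_j$ is thus nonincreasing. Since $\rho K=2/k=2\eta/K$, it drops by at least $1/k$ whenever $W_{j-1}\ge2/K$. If $W_k$ exceeded $2/K$, all $k$ steps would drop by this much and give $W_k\le0$. This proves the claim.

**Step 3: The gap.** Take any policy in the final MDP. Its probability of reaching the sink equals the expected total price of the root balls it tries to start, divided by $112kn$. So its expected price is at most $112kn$. A policy in $G_k$ can simulate the sink by stopping at random. The expected number of rewards collected, even without discounting, is therefore at most
$$nW_k+\rho\cdot112kn\le\frac{226\,n}K .$$

The construction takes time $\exp(kR^{O(1)}\log m)\le\exp(2^{R^{35}}\log m)$. A sufficiently large constant $R$ proves the first claim. For the second, let $R$ be the largest even integer with $R^{35}\le\log_2\log_2m$. The time is then $\exp(O(\log^2m))$, and the gap is $\Omega(R)=\Omega((\log\log n)^{1/35})$. ∎

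The theorem also applies to planners that output a policy rather than a value. If the policy takes polynomial time per step, its value on these instances can be estimated to within $\varepsilon n$ by simulation. A polynomial-time planner with a constant guarantee would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 A Random Walk over Options

We now show that the loss need not be more than polylogarithmic. This requires computing new options, because the optimal options for the individual rewards can be useless.

For example, let one action at $s_0$ lead to a uniform reward state. For each $i$, let another action lead to $s_i$ with probability $2/n$ and to a sink otherwise. Let all reward states lead to the sink. Every policy over the individually optimal options earns at most $2\gamma/n$, while $\mathrm{OPT}=\gamma$.

**Theorem 3 (Random Walk Performance).** In polynomial time one can compute $n+1$ stationary options $o_0,\dots,o_n$ such that the following policy earns $\Omega(\mathrm{OPT}/\log^2n)$: start with $o_0$, and run $o_v$ whenever an option stops at $s_v$. If TOUR is finite, a policy of the same form completes a tour in expected time $O(\log^3n)\cdot\mathrm{TOUR}$.

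*Proof.* In the discounted problem, we view the agent as being killed with probability $1-\gamma$ at each step. For tours we set $\gamma=1$. An option *ends at $v\ge1$* if it stops at $s_v$. It *ends at $0$* if it is killed or, for tours, if it stops at $s_0$.

**Step 1: Flows of options.** For $u,v\in\{0,\dots,n\}$, take nonnegative variables $F(u,v)$ and $x_u(s,a)$. We require
$$\sum_vF(u,v)=\sum_vF(v,u)=:d_u\le1,\qquad d_0=1,$$
and, for every $u$ and every state $s$,
$$\sum_ax_u(s,a)+y_u(s)=d_u\mathbf 1[s=s_u]+\gamma\sum_{s',a}x_u(s',a)P(s\mid s',a).$$
Here $y_u(s_v)=F(u,v)$ for $v\ge1$, and also for $v=0$ in the case of tours. Elsewhere $y_u$ is zero.

At state $s$, let $o_u$ take action $a$ or stop, with probabilities proportional to $x_u(s,a)$ and $y_u(s)$. These are the usual occupancy equations (Puterman, 1994). When $d_u>0$, the occupancy measure of $o_u$ is the least nonnegative solution of its own flow equations, so it is at most $x_u/d_u$. Hence $o_u$ ends almost surely, and it ends at $v$ with probability $F(u,v)/d_u$.

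The successive endpoints form a Markov chain with stationary measure $d$. A *round* is an excursion of this chain from $0$ back to $0$. It uses $o_u$ at most $d_u$ times in expectation, so its expected duration is at most $\sum_{u,s,a}x_u(s,a)$.

**Step 2: Conductance.** Define the concave function
$$C_v(F)=\min\Big\{\tfrac12\sum_{u,u'}F(u,u')\big(f(u)-f(u')\big)^2:\ 0\le f\le1,\ f(0)=0,\ f(v)=1\Big\}.$$
A round reaches $v$ with probability at least $C_v(F)$. This is the known comparison of a chain with its symmetrization (see Gaudillière and Landim, 2014), and we recall the proof.

Let $h(u)$ be the probability of reaching $v$ before $0$ from $u$. Since $h$ is harmonic outside $\{0,v\}$, the probability in question equals
$$\sum_{u,u'}F(u,u')\,(1-h(u))\,(h(u')-h(u)).$$
Since $F$ is balanced, this sum equals $\frac12\sum F(u,u')(h(u)-h(u'))^2\ge C_v(F)$.

**Step 3: A good flow exists.** Let $J=\lceil\log_2 2n\rceil$. Fix any policy (for tours, one that completes a tour in finite expected time), and let $v_1,v_2,\dots$ be the rewards in the order in which it collects them. Choose $j\in\{0,\dots,J-1\}$ and then $r\in\{1,\dots,2^j\}$ uniformly. Cut the trajectory when it collects $v_r,v_{r+2^j},v_{r+2\cdot2^j},\dots$.

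Let $F(u,v)$ be the expected number of pieces from $u$ to $v$. Let $x_u$ be the expected action counts in the piece that starts from $u$. This solution is feasible, and $\sum x_u(s,a)$ is the expected length of the trajectory.

Fix $f$ as in the definition of $C_v$. Write $f_i=f(v_i)$, with $f_i=0$ when $v_i$ is undefined, and put
$$E_j=2^{-j}\sum_{i\in\mathbb Z}(f_i-f_{i+2^j})^2 .$$
The expression minimized in $C_v(F)$ equals $\mathbb E\sum_jE_j/(2J)$.

Suppose that $v=v_p$, and let $A_j$ be the average of $f_p,\dots,f_{p+2^j-1}$. Then $A_0=1$ and $A_J\le1/2$. By Cauchy–Schwarz, $A_j-A_{j+1}\le\sqrt{E_j}/2$. So $\sum_j\sqrt{E_j}\ge1$, which gives $\sum_jE_j\ge1/J$. We conclude that
$$C_v(F)\ge\frac{\Pr[\text{the policy collects }v]}{2J^2}.$$

**Step 4: Optimization.** The value of $C_v$ and a supergradient are obtained by solving a linear system, so the ellipsoid method applies.

In the discounted problem, maximize $\sum_vC_v(F)$ to within a factor of two. Polynomial precision suffices, since OPT is either zero or at least inverse exponential in a polynomial of the input size. One round then earns at least $\mathrm{OPT}/(4J^2)$.

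For tours, maximize $\min_vC_v(F)$ subject to a budget on $\sum x_u(s,a)$, and double the budget until the value found is at least $1/(4J^2)$. By Step 3 this happens at a budget of $O(\mathrm{TOUR})$. Rounds are independent, so $O(J^2\log n)$ of them suffice in expectation to collect all the rewards. Wald's identity completes the proof. ∎

## 8 Related work

**Deterministic routing.** Blum et al. (2007) gave the first constant guarantee for the RD-TSP, and Farbstein and Levin (2016) improved it. Svensson et al. (2020) and Zhao and Xiao (2026) obtained constant guarantees for tours and for orienteering in directed graphs. Our results show that these guarantees do not extend to stochastic transitions. Zhao and Xiao also rule out a constant guarantee when rewards have time windows. Our rewards have no windows.

**Covering an MDP.** Nawaz and Ornik (2022) study the expected time needed to visit a set of targets in an MDP. Haslegrave et al. (2020) prove that optimally controlling a biased random walk to cover a directed graph is PSPACE-hard. Mutti et al. (2022) prove that maximizing the state entropy of a single trajectory is NP-hard. These hardness results concern exact optimization. We know of no earlier result that excludes a constant factor for either of our objectives.

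**Submodular rewards.** Collectible rewards are a special case of submodular rewards. For these, Rohwedder and Zenklusen (2026) give an $O(\log H)$-approximation in quasi-polynomial time and an $O(H^\varepsilon)$-approximation in polynomial time, where $H$ is the horizon. Belgi and Nutov (2026) achieve a logarithmic ratio in polynomial time for deterministic dynamics.

General submodular rewards are hard to approximate even without randomness (Chekuri and Pál, 2005; Prajapat et al., 2024). That hardness comes from the group Steiner construction of Halperin and Krauthgamer (2003), in which a reward is shared by many states. We borrow from it the general idea of accumulating a Label Cover gap along a tree. The source of our gap is different: it is the noise in the transitions, and the order in which that noise can be corrected.

## 9 Discussion on discounting

For a fixed $\gamma<1$, a constant guarantee is easy. The policy that maximizes the expected discounted value of the first reward earns at least $(1-\gamma)\mathrm{OPT}$. Hardness therefore requires a growing horizon.

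Theorem 2 uses $\gamma=1-\Theta(1/n)$, and its satisfiable instances have $\mathrm{OPT}=\Omega(n)$. This is the regime on which Zahavy et al. (2020) focus, and in which their local policies have their best guarantees.

The proof also covers a hard deadline in place of discounting. In the satisfiable case, Markov's inequality shows that all the rewards are collected within $1400n$ steps with probability at least $1/2$. The bound for the unsatisfiable case does not use the discount. So maximizing the expected number of rewards collected by a deadline, the stochastic version of orienteering, is also NP-hard to approximate within any constant.

## 10 Conclusions

With deterministic dynamics, knowing the model is enough to collect a constant fraction of the optimal return efficiently. We showed that with stochastic dynamics it is not, unless $\mathrm P=\mathrm{NP}$, whatever options and policy over options are used.

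Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the best ratio for tours lies between two powers of $\log n$, and we did not try to optimize the exponents. For the discounted return a wider gap remains, between $(\log\log n)^c$ and a polylogarithmic factor. Closing it is the main question left open.
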